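# How much information is in the midpoint projection? Efficiency bounds and an exact noise model for quantized data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the identification of finite impulse response models from the least-squares projection of the midpoints of an infinite uniform quantizer. For Gaussian white input and noise, we find the smallest asymptotic covariance attainable from the input and this projection, stored with $o(N)$ digits for $N$ samples. It never reaches the Cramér–Rao bound. However, the efficiency exceeds $0.9$ for every system, step and noise level. It exceeds $0.981$ when the noiseless output has a standard deviation of at least one step, and its worst value in the large-signal limit is an explicit constant $0.9812\ldots$ The existing bias-compensated estimator, conjectured to be efficient, can have arbitrarily small efficiency. Finally, we consider all interval quantizers with at least three cells and all white noises with positive density. We show that a projection is sufficient for every input exactly when the quantizer is uniform, the projected values are the midpoints up to an affine map, and the noise belongs to a family built from Jacobi's theta function.**

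***Index Terms*—Quantized data, system identification, Cramér–Rao bound, sufficient statistics.**

## I. Introduction

A quantized measurement reports only the interval in which a signal lies. The simplest way to use it is to replace the interval by its midpoint and to treat the difference as additional noise [2].

More elaborate methods work with the exact distribution of the data; see [3] for an overview. The Cramér–Rao bound is given in [4], and maximum-likelihood algorithms in [5]. The recursive method of [6] reaches the bound, under conditions on the noise and the regressors, by giving each output a weight that depends on the current estimate.

Risuleo, Bottegal and Hjalmarsson [1] took the simple route. They derived the least-squares projection of the midpoints from a variational approximation of the likelihood and removed its asymptotic bias. Their simulations suggested that the compensated estimator is efficient, and they left the proof open. If this were true, a linear reduction of the $N$ outputs to $n$ numbers would lose no information.

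In this paper, we determine what the reduction loses. We prove a lower bound for all estimators based on the input and a finite-precision value of the projection, and we show that it is attained. In the Gaussian setting of [1], the bound lies strictly above the Cramér–Rao bound, so the conjecture is false and no other compensation can repair it. Yet the unavoidable loss is always below 10%, and below 1.9% once the standard deviation of the signal reaches one step. We then construct a noise distribution for which nothing is lost at any sample size, and prove that the construction is unique.

The closest earlier results concern scalar problems. For a constant in Gaussian noise, [7] observed numerically that the variance of the average of the quantized data is close to the Cramér–Rao bound for its bias. Moment-based lower bounds on the information in binary samples are studied in [8]. Our limiting constant is known in bioassay as the efficiency of the Spearman–Kärber estimator, which concerns one threshold and uniformly spread stimuli [9], [10]. What is new here is that this constant is the worst case over all ratios of step to noise, and that a uniform bound holds for all signal levels and all directions in parameter space.

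Our characterization is related to those of exponential location families [11], of sufficient scores in item-response models [12], and of the discrete normal distribution [13]. The additional constraint here is that the discrete observations arise from quantizing a signal in additive noise.

Section II states the problem. Section III gives the lower bound, Section IV evaluates it for Gaussian noise, and Section V characterizes lossless projection. Section VI concludes. The longer proofs are in the Appendix.

## II. Problem formulation

We consider the model of [1],

$$y_k=\left\lfloor \frac{U_k^Tg_0+\varepsilon_k}{L}\right\rfloor,\qquad [U_k]_i=u_{k-i},\qquad k=1,\dots,N,$$

where $g_0\in\mathbf R^n$ and $n$ is fixed. The $j$th cell has midpoint $z_j=(j+\frac12)L$. Let $\bar z_k=z_{y_k}$, and let $U$ be the matrix with rows $U_k^T$. The *midpoint projection* is

$$\hat g^{\rm LS}=(U^TU)^{-1}U^T\bar z .$$

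*Assumption 1:* The input is zero-mean Gaussian white noise with variance $\lambda^2>0$. The noise is i.i.d. and independent of the input. Its density $f$ is known, positive and continuous, and $f(x)\le Ce^{-|x|/C}$ for some $C$.

Given $U_k^Tg_0=t$, let $p_j(t)$ be the probability that $y_k=j$, and let $\mu(t)$ and $v(t)$ be the mean and variance of $\bar z_k$. The functions $v$ and

$$\mu'(t)=L\sum_j f(jL-t) \tag{1}$$

are continuous, positive and $L$-periodic. With $t_k=U_k^Tg_0$ and $\iota(t)=\sum_jp_j'(t)^2/p_j(t)$, define

$$A=\mathbf E[\mu'(t_k)U_kU_k^T],\qquad V=\mathbf E[v(t_k)U_kU_k^T],\qquad J=\mathbf E[\iota(t_k)U_kU_k^T].$$

The matrix $J$ is the Fisher information per sample. We also set

$$P=A^{-1}VA^{-1}.$$

*Problem 2:* Find the best accuracy attainable from $U$ and $\hat g^{\rm LS}$, and compare it with $J^{-1}$.

## III. Best use of the midpoint projection

### A. Conditional bias compensation

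The estimator $\hat g^{\rm BC}$ of [1] removes the bias averaged over the distribution of the input. That is, it solves

$$m(g):=\lambda^{-2}\,\mathbf E[U_k\,\mu(U_k^Tg)]=\hat g^{\rm LS}. \tag{2}$$

Because the input is known, we can instead remove the bias for the input that was actually applied. Let $\hat g^{\rm CC}$ solve

$$(U^TU)^{-1}U^T\mu(Ug)=\hat g^{\rm LS}, \tag{3}$$

where $\mu$ acts entrywise. This is a quasi-likelihood equation [14], and its finite-level version is the starting point of [6]. If $U$ has full column rank, then $U^T\mu(Ug)$ is the gradient of a strongly convex function, so (3) has exactly one solution.

*Proposition 3:* Let Assumption 1 hold, and let the true parameter be $g_N=g_0+h/\sqrt N$ with $h$ fixed. Then $\sqrt N(\hat g^{\rm CC}-g_N)\to\mathcal N(0,P)$ in distribution. This remains true if $\hat g^{\rm LS}$ is rounded with error $o(N^{-1/2})$.

*Proof:* See Appendix A.

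### B. A lower bound

No other processing of the projection does better, in the local minimax sense [15, Ch. 8].

*Theorem 4:* Let Assumption 1 hold, and let $0<\Delta_N\le1$ with $\log(1/\Delta_N)=o(N)$. Let $\tilde g_N$ be any measurable function of $U$ and of $\hat g^{\rm LS}$ rounded to the grid $\Delta_N\mathbf Z^n$. Then, for all $g_0,a\in\mathbf R^n$,

$$\lim_{r\to\infty}\ \liminf_{N\to\infty}\ \sup_{\|g-g_0\|\le r/\sqrt N}N\,\mathbf E_g\big[(a^T(\tilde g_N-g))^2\big]\ \ge\ a^TPa .$$

*Proof:* See Appendix B.

*Remark 5:* Some limit on precision is necessary. The input samples are almost surely linearly independent over the rationals, so a single exact entry of $U^T\bar z$ encodes all the integers $y_k$.

In view of these results, we define the *efficiency of the projection* in the direction $a\ne0$ as

$$\eta(a)=\frac{a^TJ^{-1}a}{a^TPa}.$$

## IV. Gaussian noise

In this section, Assumption 1 holds with $\varepsilon_k\sim\mathcal N(0,\sigma^2)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The noiseless output has standard deviation $s=\lambda\|g_0\|$.

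### A. Gaps between centroids

By scaling, we take $\sigma=1$ in this subsection. Let $e$ be a unit vector along $g_0$, arbitrary if $g_0=0$, and let $T$ be standard normal. For bounded $\psi$,

$$\mathbf E[\psi(t_k)U_kU_k^T]=\lambda^2\Big(\mathbf E[T^2\psi(sT)]\,ee^T+\mathbf E[\psi(sT)]\,(I-ee^T)\Big).$$

Hence $\eta(a)$ is a weighted average of the two numbers

$$\eta_w=\frac{\mathbf E[w\,\mu'(sT)]^2}{\mathbf E[w\,v(sT)]\;\mathbf E[w\,\iota(sT)]},\qquad w\in\{1,T^2\}. \tag{4}$$

To bound them, we use the distance between the noise centroids of two adjacent cells,

$$\gamma(x)=\mathbf E[\varepsilon\mid x\le\varepsilon<x+L]-\mathbf E[\varepsilon\mid x-L\le\varepsilon<x].$$

As $L\to\infty$, it converges pointwise to $\gamma_\infty=\phi/(\Phi(1-\Phi))$. Define a probability measure $\nu_w$ by

$$\int\psi\,d\nu_w\ \propto\ \mathbf E\Big[w\sum_j\psi(jL-sT)\,\phi(jL-sT)\Big]. \tag{5}$$

For a positive function $\psi$ and a probability measure $\nu$, let

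$$K_\nu(\psi)=\int\psi\,d\nu\int\frac{d\nu}{\psi}=\iint\cosh\Big(\log\frac{\psi(x)}{\psi(x')}\Big)\,d\nu(x)\,d\nu(x'). \tag{6}$$

*Lemma 6:* For both weights, $1<1/\eta_w\le K_{\nu_w}(\gamma)$.

*Proof:* See Appendix C.

Thus the loss is controlled by the variation of $\log\gamma$. The next lemma is the key step: this variation is largest for a single threshold.

*Lemma 7:* The function $\gamma$ is even, $0<\gamma<L$, and $\gamma(x)\to L$ as $x\to\infty$. For all $L>0$ and $x\ge0$,

$$0\le(\log\gamma)'(x)\le(\log\gamma_\infty)'(x)\le\frac{2x}{7+x^2}.$$

*Proof:* See Appendix D.

*Lemma 8:* For both weights, all $L>0$ and all $s\ge0$, we have $\int x^4\,d\nu_w\le15$.

*Proof:* See Appendix E.

### B. Efficiency

Let $\omega_k=2\pi k/L$, and define

$$C_0=\int\frac{\phi^2}{\Phi(1-\Phi)}\,dx,\qquad \eta_\star=\frac{\sqrt\pi}{C_0},\qquad \rho=2\sum_{k\ge1}(1+\omega_k^2s^2)\,e^{-\omega_k^2s^2/2}.$$

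Quadrature gives $C_0\approx1.8064$ and $\eta_\star\approx0.9812$.

*Theorem 9:* For Gaussian white input and noise, the following hold for all $n$, $g_0$, $L>0$, $\sigma>0$ and $a\neq0$.

1. $9/10<\eta(a)<1$.
2. If $\rho<1$, then
$$\frac1{\eta(a)}-1\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\Big(\frac1{\eta_\star}-1\Big).$$
In particular, $\eta(a)>0.981$ whenever $s\ge L$.
3. The limit of $\eta(a)$ as $s/L\to\infty$, with $\sigma/L$ fixed, is at least $\eta_\star$. It tends to $\eta_\star$ as $\sigma/L\to0$.

*Proof:* Take $\sigma=1$ and $\nu=\nu_w$. By Lemmas 6 and 7 and the last expression in (6),

$$1<1/\eta_w\le K_\nu(\gamma)\le K_\nu(\gamma_\infty)\le K_\nu(1+x^2/7). \tag{7}$$

*Part 1.* Let $Y=x^2/7$ have mean $b$ under $\nu$. By Lemma 8, $\mathbf EY^2\le M:=15/49$. The Cauchy–Schwarz inequality gives $b^2\le\mathbf E[Y/(1+Y)]\,(b+M)$. Therefore

$$K_\nu(1+Y)\le(1+b)\Big(1-\frac{b^2}{b+M}\Big)=1+\frac{b(M-b^2)}{b+M}.$$

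The right-hand side is below $10/9$ if $(9M-1)b-9b^3<M$. This holds because the maximum of the cubic over $b\ge0$ is $\frac23(86/49)^{3/2}/\sqrt{27}<0.3<M$.

*Part 2.* By Poisson summation in (5), $\nu$ has a density proportional to

$$\phi(x)\Big(1+2\sum_{k\ge1}c_k\cos\omega_kx\Big).$$

Here $c_k=e^{-\omega_k^2s^2/2}$ for $w=1$, and $c_k=(1-\omega_k^2s^2)e^{-\omega_k^2s^2/2}$ for $w=T^2$. The density is therefore at most $\phi\,(1+\rho)/(1-\rho)$.

Under the standard normal law, $K(\gamma_\infty)=C_0\int\Phi(1-\Phi)\,dx=1/\eta_\star$. Since $\cosh-1\ge0$, the bound follows from (6) and (7). If $s\ge L$, then $\rho<3\cdot10^{-7}$.

*Part 3.* As $s\to\infty$, the expectations in (4) converge to averages over one period. By (1) and (13), the averages of $\mu'$ and $\iota$ are $1$ and $L^{-1}\int\gamma\phi$, and the average of $v$ is at least $L/\sqrt\pi$. Together with Part 2, this gives

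$$\frac1{\sqrt\pi}\int\gamma\phi\,dx\ \le\ \lim_{s\to\infty}\frac1{\eta_w}\ \le\ \frac{C_0}{\sqrt\pi}. \tag{8}$$

By Fatou's lemma, the left-hand side tends to the right-hand side as $L\to\infty$. ∎

We can now answer the question left open in [1].

*Corollary 10:* For Gaussian white input and noise, $\sqrt N(\hat g^{\rm BC}-g_0)\to\mathcal N(0,\Sigma)$ with $\Sigma\succeq P\succ J^{-1}$. If $g_0\to\infty$ along a ray, the efficiency $a^TJ^{-1}a/a^T\Sigma a$ converges to a limit that equals

$$\Big(\frac{12}{C_0}+o(1)\Big)\frac\sigma L\qquad\text{as }\sigma/L\to0 .$$

*Proof:* See Appendix F.

For large signals and small noise, the variance of $\hat g^{\rm BC}$ per coefficient is about $L^2/(12\lambda^2N)$. That of $\hat g^{\rm CC}$ is about $\sigma L/(\sqrt\pi\lambda^2N)$. In this regime, almost all of the loss comes from averaging the bias over the input.

## V. Lossless projection

We now ask whether another noise distribution, another quantizer, or other reconstruction values can remove the remaining loss. For $\alpha>0$, define

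$$\Theta(t)=\sum_{j\in\mathbf Z}e^{-(z_j-t)^2/2\alpha},\qquad F_\alpha(t)=\frac1{\Theta(t)}\sum_{j\ge0}e^{-(z_j-t)^2/2\alpha}.$$

Up to elementary factors, $\Theta$ is a Jacobi theta function. We call $F_\alpha$ the *theta law* with step $L$.

*Proposition 11:* $F_\alpha$ is a symmetric distribution function whose density satisfies Assumption 1. For i.i.d. noise with this law, and for any input, the likelihood is

$$\mathrm p(\{y_k\}\mid g)=\frac{\exp\{-\|\bar z-Ug\|^2/2\alpha\}}{\prod_{k}\Theta(U_k^Tg)}. \tag{9}$$

Hence $U^T\bar z$ is sufficient. When $U$ has full column rank, $\hat g^{\rm CC}$ is the maximum-likelihood estimate.

*Proof:* Let $y$ have the probabilities $q_j(t)=e^{-(z_j-t)^2/2\alpha}/\Theta(t)$. Then

$$F_\alpha'=\alpha^{-1}\,\mathrm{Cov}(z_y,\mathbf 1\{y\ge0\})>0.$$

Since $\Theta$ is positive and periodic, $F_\alpha$ approaches its limits $0$ and $1$ at a Gaussian rate. By the Cauchy–Schwarz inequality, $F_\alpha'$ also has Gaussian tails. The identity $z_{-1-j}=-z_j$ gives symmetry.

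For noise with this law,

$$\mathbf P\{t+\varepsilon\ge jL\}=F_\alpha(t-jL)=\sum_{i\ge j}q_i(t).$$

Thus $p_j=q_j$, which proves (9). The gradient of the log-likelihood is $U^T(\bar z-\mu(Ug))/\alpha$, so its maximizer solves (3). ∎

Up to a constant, the numerator of (9) is the variational approximation of [1] with $\sigma^2=\alpha$.

To show that there are no other examples, we define an *interval quantizer* as a countable family of disjoint intervals of positive length that covers $\mathbf R$ up to a null set. This includes saturating, nonuniform and logarithmic quantizers. As before, $p_j(t)$ is the probability that $t+\varepsilon$ falls in cell $j$.

*Lemma 12:* Consider an interval quantizer with at least three cells and noise with a positive density. Suppose that

$$p_j(t)=h_je^{c_jt}/Z(t)\qquad\text{for all }j\text{ and }t, \tag{10}$$

with constants $h_j>0$ and $c_j$. Then the quantizer is infinite and uniform. Moreover, for some $\alpha>0$, we have $c_j=z_j/\alpha+\text{const}$, and the noise law is a translate of $F_\alpha$.

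*Proof:* See Appendix G.

*Theorem 13:* Consider an interval quantizer with at least three cells, real reconstruction values $\zeta_j$, and i.i.d. noise with a positive density. Fix any order $n$. The statistic $\sum_kU_k\zeta_{y_k}$ is sufficient for $g\in\mathbf R^n$, for every deterministic input record, if and only if all of the following hold:

1. The quantizer is infinite and uniform.
2. The values $\zeta_j$ are a nonconstant affine function of the midpoints.
3. The noise law is a translate of a theta law with the same step.

*Proof:* See Appendix H.

The restriction to at least three cells is needed, because a binary quantizer with logistic noise gives logistic regression, where the statistic is sufficient.

For uniform quantizers, asymptotic efficiency at a single system already forces the theta law.

*Corollary 14:* Let Assumption 1 hold, let $g_0\ne0$, and let $J$ be finite. Then $P=J^{-1}$ if and only if the noise law is a translate of a theta law with step $L$.

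*Proof:* Let $S=U_k\,p_{y_k}'(t_k)/p_{y_k}(t_k)$ and $X=U_k(\bar z_k-\mu(t_k))$. Since $\mathbf E[SX^T]=A$, the covariance of $S-AV^{-1}X$ is $J-P^{-1}$.

Suppose that it vanishes. Comparing the outcomes $j$ and $j+1$ gives

$$\big(\log(p_{j+1}/p_j)\big)'(t_k)\,U_k=L\,AV^{-1}U_k\quad\text{almost surely}.$$

Almost every vector is then an eigenvector of $AV^{-1}$, so $AV^{-1}=cI$. Since $t_k$ has a positive density, $(\log(p_{j+1}/p_j))'=cL$ everywhere. Thus (10) holds, and Lemma 12 applies.

Conversely, a translated theta law gives $S=X/\alpha$, and hence $P=J^{-1}$. ∎

## VI. Conclusions

We have determined the best asymptotic accuracy available from a finite-precision midpoint projection. With Gaussian white input and noise, it is never the Cramér–Rao bound, but it is uniformly close, provided that the bias is compensated conditionally on the input. With theta noise the projection is exactly sufficient. No other positive noise density, with any interval quantizer of three or more cells, has this property for every input.

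The constant $\eta_\star$ is sharp in the large-signal limit. We do not claim that the universal constant $9/10$ is sharp. The efficiency bounds assume a known noise distribution, a Gaussian input and a quantizer that does not saturate.

## Appendix

### A. Proof of Proposition 3

Let

$$X_N=N^{-1/2}U^T(\bar z-\mu(Ug_0)).$$

Almost surely, $\max_{k\le N}\|U_k\|=o(\sqrt N)$. Given the input, $X_N$ is a sum of independent terms. Its mean tends to $Ah$ and its covariance to $V$, by the ergodic theorem and the uniform continuity of $\mu'$ and $v$. The third absolute central moments of $\bar z_k$ are bounded. Hence Lyapunov's theorem gives, for almost every input,

$$X_N\to\mathcal N(Ah,V). \tag{11}$$

Equation (3) reads $X_N=A_N\sqrt N(\hat g^{\rm CC}-g_0)$, where

$$A_N=\frac1N\sum_kU_kU_k^T\int_0^1\mu'\big(t_k+\tau U_k^T(\hat g^{\rm CC}-g_0)\big)\,d\tau\ \succeq\ (\min\mu')\,\frac{U^TU}N .$$

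So $\sqrt N(\hat g^{\rm CC}-g_0)$ is bounded in probability. This implies $A_N\to A$ in probability, and the claim follows. Rounding changes $X_N$ by $o_p(1)$. ∎

### B. Proof of Theorem 4

Let the true parameter be $g_0+h/\sqrt N$. Put $\delta=\Delta_N/N$ and $X_N'=X_N+\delta\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of the data. Below, $c_1,\dots,c_4$ are positive constants.

*Step 1: a property of the input.* We claim that almost surely, for all large $N$,

$$\sum_k(1-\cos\vartheta^TU_k)\ge c_1N\min(\|\vartheta\|^2,1)\qquad\text{whenever }\|\vartheta\|\le L/\delta. \tag{12}$$

For $\|\vartheta\|\le r_0$ with $r_0$ small, this follows from $1-\cos x\ge x^2/2-x^4/24$ and the ergodic theorem.

For $\|\vartheta\|\ge r_0$, keep every $n$th term of the sum. These terms are independent and lie in $[0,2]$, with mean at least $1-e^{-\lambda^2r_0^2/2}$. By Hoeffding's inequality, their average falls below half this value with probability at most $e^{-c_2N}$.

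The average is Lipschitz in $\vartheta$, with a constant that is eventually below $2\mathbf E\|U_k\|$. It therefore suffices to check a net of small constant mesh. Such a net has $e^{o(N)}$ points, so a union bound and the Borel–Cantelli lemma prove (12).

*Step 2: convergence in total variation.* For every $t$,

$$|\mathbf E[e^{ix\bar z_k}\mid t]|^2\le1-2(1-\cos Lx)\sum_jp_j(t)p_{j+1}(t).$$

The last sum is continuous, positive and periodic, so it is bounded away from zero. By (12), the conditional characteristic function $\chi_N$ of $X_N'$ satisfies

$$|\chi_N(\theta)|\le e^{-c_3\min(\|\theta\|^2,N)}\qquad\text{for }\|\theta\|\le\sqrt N/\delta.$$

Also, $|\chi_N(\theta)|\le e^{-\delta^2\|\theta\|^2/2}$ for all $\theta$. Hence

$$\int_{\|\theta\|>\sqrt N}|\chi_N|\,d\theta=O\big((\sqrt N/\delta)^ne^{-c_4N}\big)\to0.$$

By (11) and dominated convergence, $\chi_N$ converges in $L^1$ to the characteristic function of $\mathcal N(Ah,V)$. Fourier inversion and Scheffé's lemma show that, for almost every input, $X_N'$ converges to this law in total variation.

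*Step 3: rounding.* We have $\hat g^{\rm LS}=(U^TU)^{-1}(\sqrt NX_N+U^T\mu(Ug_0))$. Define $\hat g'$ by the same formula with $X_N'$. With probability tending to one, $\|\hat g'-\hat g^{\rm LS}\|\le\delta$.

By Step 2, each coordinate of $\hat g'$ is, up to $o(1)$ in total variation, conditionally Gaussian with density $O(\sqrt N)$. It thus lies within $\delta$ of a rounding boundary with probability $O(\delta/\Delta_N+\delta\sqrt N)+o(1)=o(1)$.

Consequently, with probability tending to one, $\sqrt N(\tilde g_N-g_0)$ equals $\Psi_N(U,X_N')$ for a function $\Psi_N$ that does not depend on $h$.

*Step 4: Bayes risk.* Truncate the normalized squared error at a level $H$. For each $h$, the truncated risk differs by $o(1)$ from that of $\Psi_N(U,X)$, where $X\sim\mathcal N(Ah,V)$ is independent of $U$.

Average over $h\sim\mathcal N(0,R^2I)$. The posterior of $a^Th$ given $(U,X)$ is Gaussian with variance $v_R=a^T(P^{-1}+R^{-2}I)^{-1}a$. The Bayes risk is therefore at least $\mathbf E\min(v_RT^2,H)$, with $T$ standard normal. By dominated convergence, the lower limit in the theorem is at least

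$$\mathbf E\min(v_RT^2,H)-H\,\mathbf P\{\|h\|>r\}.$$

Let $r\to\infty$, and then $R,H\to\infty$. ∎

### C. Proof of Lemma 6

Fix $t$ and put $x_j=jL-t$. The score $p_j'/p_j$ equals the centroid $m_j=\mathbf E[\varepsilon\mid y=j]$, and $m_j-m_{j-1}=\gamma(x_j)$.

Let $y'$ be an independent copy of $y$, and let $d_j=\mathbf 1\{y\ge j\}-\mathbf 1\{y'\ge j\}$. The nonzero $d_j$ all have the same sign, and

$$y-y'=\sum_jd_j,\qquad m_y-m_{y'}=\sum_j\gamma(x_j)d_j.$$

Moreover,

$$\tfrac12\mathbf E[(m_y-m_{y'})d_j]=\mathbf E[\varepsilon\mathbf 1\{\varepsilon\ge x_j\}]=\phi(x_j).$$

Using the Cauchy–Schwarz inequality for the upper bound, we have

$$\sum_j|d_j|\le(y-y')^2\le(m_y-m_{y'})\sum_j\frac{d_j}{\gamma(x_j)}.$$

Taking expectations gives

$$\iota(t)=\sum_j\gamma(x_j)\phi(x_j),\qquad \sum_j\Phi(x_j)(1-\Phi(x_j))\le\frac{v(t)}{L^2}\le\sum_j\frac{\phi(x_j)}{\gamma(x_j)}. \tag{13}$$

The upper bound is a discrete analogue of the Brascamp–Lieb variance inequality [16]. Inserting (1) and (13) in (4) gives $1/\eta_w\le K_{\nu_w}(\gamma)$.

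Finally, $\mu'(t)=\mathrm{Cov}(z_y,m_y)$, so the Cauchy–Schwarz inequality gives $\eta_w\le1$. Equality would make $m_j$ affine in $j$ for some $t$, so $\gamma(x_j)$ would be constant. This contradicts the first sentence of Lemma 7. ∎

### D. Proof of Lemma 7

Let $r_+$ and $r_-$ be independent, with densities $q_\pm(r)\propto e^{\pm xr-r^2/2}$ on $[0,L]$. Denote their means by $e_\pm(x)$ and their variances by $v_\pm(x)$. Then $e_\pm'=\pm v_\pm$, and

$$\gamma(x)=e_+(x)+e_-(x)=L+e_-(x)-e_-(x-L).$$

The first expression is even and positive. Since $e_-$ decreases strictly to zero, the second shows that $\gamma<L$ and $\gamma\to L$. From now on, let $x\ge0$.

*First inequality.* Put $S=r_++r_--L$ and $D=|r_+-r_-|$. Their joint density is proportional to

$$\cosh(xD)\,e^{-D^2/4}\,e^{-LS/2-S^2/4}\qquad\text{on }|S|\le L-D.$$

The conditional law of $S$ given $D$ does not involve $x$, and

$$\mathbf E[S\mid D]=-\mathbf E\big[\,|S|\tanh(L|S|/2)\mid D\,\big].$$

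This increases with $D$, because a larger $D$ truncates $|S|$ at a lower level. The law of $D$ increases stochastically with $x$, because $\cosh(x'D)/\cosh(xD)$ increases with $D$ when $x'>x\ge0$. Hence $\gamma=L+\mathbf ES$ is nondecreasing.

*Second inequality.* Integrating $q_\pm'=(\pm x-r)q_\pm$ against $1$ and against $r$ gives

$$e_\pm+q_\pm(L)=q_\pm(0)\pm x,\qquad v_\pm=1-e_\pm^2\pm xe_\pm-Lq_\pm(L).$$

We have $q_+(L)\ge q_-(L)$, because $q_+/q_-$ is nondecreasing. Since $\gamma'=v_+-v_-$ and $\gamma<L$,

$$\frac{\gamma'}{\gamma}=x-e_++e_--\frac L\gamma\big(q_+(L)-q_-(L)\big)\le q_-(0)-q_+(0)-x. \tag{14}$$

Now $q_\pm(0)=1/b_\pm$, where $b_\pm=\int_0^Le^{\pm xr-r^2/2}dr$. Differentiating in $L$,

$$\frac{\partial}{\partial L}\Big(\frac1{b_-}-\frac1{b_+}\Big)=e^{-L^2/2}\Big(\frac{e^{xL}}{b_+^2}-\frac{e^{-xL}}{b_-^2}\Big).$$

This has the sign of

$$e^{xL/2}b_--e^{-xL/2}b_+=2\int_0^L\sinh\big(x(L/2-r)\big)e^{-r^2/2}\,dr.$$

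Pairing $r$ with $L-r$ shows that the integral is nonnegative. So the right-hand side of (14) is at most its limit as $L\to\infty$. That limit is

$$\frac{\phi}{1-\Phi}-\frac\phi\Phi-x=(\log\gamma_\infty)'(x).$$

*Third inequality.* Let $E(r)=e^{-x^2r^2/2}$. Owen's identity [17] states that

$$\Phi(x)(1-\Phi(x))=\frac{e^{-x^2/2}}\pi\int_0^1\frac{E(r)}{1+r^2}\,dr.$$

(Both sides equal $1/4$ at zero and have the same derivative.) Thus $1/\gamma_\infty$ is proportional to the integral, and it suffices to show that

$$Q:=\int_0^1\frac{2-(7+x^2)r^2}{1+r^2}E(r)\,dr\ge0 .$$

Let $H(r)=9\arctan r-7r$, so that $H'=(2-7r^2)/(1+r^2)$. Integration by parts gives

$$Q=H(1)E(1)+x^2\int_0^1rG(r)E(r)\,dr,\qquad G(r)=H(r)-\frac r{1+r^2}.$$

Here $H(1)=9\pi/4-7>0$. Also $G(0)=0$, $G(1)<0$ and $G'=(1-4r^2-7r^4)/(1+r^2)^2$. So $G$ changes sign once, from positive to negative, at some $r_\star$. Since $E$ is nonincreasing,

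$$\int_0^1rGE\,dr\ge E(r_\star)\int_0^1rG\,dr=E(r_\star)\Big(\frac{5\pi}2-\frac{47}6\Big)>0.\qquad∎$$

### E. Proof of Lemma 8

For $w=1$, the measure (5) is the law of $x$ when a standard Gaussian pair $(x,T)$ is restricted to the lines $x+sT=jL$. Put $C=1/(1+s^2)$ and $S=1-C$. A rotation gives

$$x=\sqrt C\,W+\sqrt S\,Z,\qquad T=\sqrt S\,W-\sqrt C\,Z.$$

Here $Z$ is standard normal. The variable $W$ is independent of $Z$ and lies on $\sqrt C L\,\mathbf Z$, with probabilities proportional to $e^{-W^2/2}$.

By Poisson summation, a Gaussian sum over a shifted lattice is largest at zero shift. As in [18], this gives $\mathbf Ee^{\theta W}\le e^{\theta^2/2}$. Let $M_p=\mathbf E|W|^p$. Then $M_2\le1$. Moreover, the inequality $|W|^p\le(p/e\theta)^pe^{\theta|W|}$ with $\theta=\sqrt p$ gives $M_p\le2(p/e)^{p/2}$. Hence

$$M_4<5,\qquad M_6<22,\qquad M_8<216.$$

The variable $x$ obeys the same exponential bound, so $\mathbf Ex^4<5$. This settles $w=1$.

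For $w=T^2$, we need $\mathbf E[x^4T^2]\le15\,\mathbf ET^2$. We have $\mathbf ET^2=(C+SM_2)(C+S)^2$, and expansion gives

$$\mathbf E[x^4T^2]=C^3M_4+C^2S(M_6-8M_4+18M_2)+CS^2(6M_4-24M_2+15)+3S^3M_2 .$$

Therefore

$$\begin{aligned}15\,\mathbf ET^2-\mathbf E[x^4T^2]&=C^3(15-M_4)+C^2S(30-M_6+8M_4-3M_2)\\&\quad+CS^2(54M_2-6M_4)+12S^3M_2\\&\ge S\big(5C^2+54M_2CS+12M_2S^2-6M_4CS\big).\end{aligned}$$

By the arithmetic–geometric mean inequality, the first three terms in the last bracket sum to at least $44M_2^{2/3}CS$. By Hölder's inequality, $6M_4\le6M_2^{2/3}M_8^{1/3}\le36M_2^{2/3}$. So the bracket is nonnegative. ∎

### F. Proof of Corollary 10

The map $m$ in (2) has the symmetric Jacobian $\lambda^{-2}A\succeq(\min\mu')I$, so it is a diffeomorphism. We have

$$\hat g^{\rm LS}-m(g_0)=(U^TU)^{-1}\sum_kU_kr_k,\qquad r_k=\bar z_k-U_k^Tm(g_0).$$

The summands are stationary, centered and $(n-1)$-dependent. Each is the sum of $U_k(\bar z_k-\mu(t_k))$ and a function of the input. Given the input, the former terms are independent and centered. Hence

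$$\sum_{|k|<n}\mathbf E[U_0U_k^Tr_0r_k]=V+\Gamma,\qquad\Gamma\succeq0. \tag{15}$$

The central limit theorem and the delta method give $\Sigma=A^{-1}(V+\Gamma)A^{-1}\succeq P$. Theorem 9 gives $P\succ J^{-1}$.

Now let $g_0\to\infty$ along a ray. By [1, Thm. 14],

$$m(g_0)-g_0=2g_0\sum_{k\ge1}e^{-\omega_k^2(s^2+\sigma^2)/2}\to0.$$

We may therefore replace $r_k$ by $\bar z_k-t_k$ in (15).

For $k\neq0$, the outputs $t_0$ and $t_k$ are linearly independent forms in the input. By the Riemann–Lebesgue lemma, their residues modulo $L$ become uniform, independent of each other and of the input. For a uniform residue, $\bar z_k-t_k$ is the sum of $\varepsilon_k$ and an independent uniform variable on $[-L/2,L/2]$.

Thus only $k=0$ contributes to the limit of (15), and $\Sigma\to\lambda^{-2}(\sigma^2+L^2/12)I$. By (13), $J\to\lambda^2(\sigma L)^{-1}(\int\gamma\phi)\,I$, where $\gamma$ is computed with step $L/\sigma$. Finally, $\int\gamma\phi\to C_0$ as $\sigma/L\to0$, by (8) and Fatou's lemma. ∎

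### G. Proof of Lemma 12

Let cell $j$ have endpoints $a_j<b_j$, and let $F$ be the distribution function of the noise.

*Step 1: all cells are bounded.* Suppose that cell $m$ is unbounded above. As $t\to\infty$, we have $p_m(t)\to1$, so

$$p_j(t)\sim(h_j/h_m)e^{-(c_m-c_j)t}.$$

Since there are at least three cells, some cell $i$ is bounded. As $p_i(t)\to0$, the number $\kappa=c_m-c_i$ is positive. The identity

$$F(b_i-t)=\sum_{k\ge0}p_i\big(t+k(b_i-a_i)\big)$$

shows that $F(x)\sim C'e^{\kappa x}$ as $x\to-\infty$, with $C'>0$.

It follows that every $p_j$ with $j\ne m$ is asymptotic to a positive multiple of $e^{-\kappa t}$. So $c_j=c_i$ for all $j\ne m$, and $p_i/(1-p_m)$ is a positive constant. But $p_i$ and $p_m$ both vanish as $t\to-\infty$, which is a contradiction. A cell unbounded below is excluded by symmetry.

*Step 2: all cells have the same length.* Let $G(\theta)=\int e^{\theta t}Z(t)^{-1}dt$. By Tonelli's theorem, with infinite values allowed,

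$$h_jG(\theta+c_j)=\mathbf E[e^{-\theta\varepsilon}]\int_{a_j}^{b_j}e^{\theta x}\,dx. \tag{16}$$

Let $D$ be the interval on which $\mathbf Ee^{-\theta\varepsilon}$ is finite. It contains zero, and by (16) the set $D+c_j$ does not depend on $j$. The $c_j$ are not all equal, since otherwise each $p_j$ would be constant in $t$. Hence $D=\mathbf R$.

The function $k=(\log G)'$ is thus finite and nondecreasing on $\mathbf R$. By (16),

$$k(\theta+c_j)-k(\theta+c_l)=\beta_j(\theta)-\beta_l(\theta), \tag{17}$$

where $\beta_j(\theta)$ is the mean of the density proportional to $e^{\theta x}$ on cell $j$. For $j\ne l$, the right-hand side is nonzero, so $c_j\neq c_l$.

As $\theta\to\infty$, the right-hand side of (17) tends to $b_j-b_l$. Summing (17) along an arithmetic progression, and using monotonicity, gives

$$\alpha_+:=\lim_{\theta\to\infty}\frac{k(\theta)}\theta=\frac{b_j-b_l}{c_j-c_l}>0\qquad\text{for all }j\ne l.$$

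In the same way, $\theta\to-\infty$ shows that $(a_j-a_l)/(c_j-c_l)$ equals a constant $\alpha_-$. Therefore

$$b_j-a_j=(\alpha_+-\alpha_-)c_j+\text{const}.$$

The cells cover the line, so the $c_j$ are unbounded in both directions. The lengths are positive, which forces $\alpha_+=\alpha_-=:\alpha$. All cells thus have a common length $L$. Absorbing an offset into the noise, we may take them to be $[jL,(j+1)L)$, and then $c_j=z_j/\alpha+\text{const}$.

*Step 3: the noise law.* We have $p_{j+1}(t)/p_j(t)=(h_{j+1}/h_j)e^{Lt/\alpha}$ and $p_{j+1}(t+L)=p_j(t)$. Together, these show that the second difference of $\log h_j$ is $-L^2/\alpha$. Hence $h_j\propto e^{-(z_j-d)^2/2\alpha}$ for some $d$, and

$$p_j(t)=e^{-(z_j-t-d)^2/2\alpha}/\Theta(t+d).$$

Summing over $j\ge0$ gives $\mathbf P\{\varepsilon\ge-t\}=F_\alpha(t+d)$. So $\varepsilon-d$ has the law $F_\alpha$. ∎

### H. Proof of Theorem 13

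The three conditions imply sufficiency by Proposition 11.

Conversely, sufficiency means that two output records with the same statistic have a likelihood ratio that does not depend on $g$. Define the continuous functions

$$\Lambda_{jl}(t)=\log\frac{p_j(t)\,p_l(0)}{p_l(t)\,p_j(0)}.$$

Choose an input with three isolated pulses, so that the regressor equals $x_1e_1$, $x_2e_1$ and $x_3e_1$ at three instants, where $e_1$ is the first unit vector. Consider two records that differ only at these instants, with outputs $j_i$ and $l_i$, respectively. Comparing $g=e_1$ with $g=0$ gives

$$\sum_{i=1}^3x_i(\zeta_{j_i}-\zeta_{l_i})=0\quad\Longrightarrow\quad\sum_{i=1}^3\Lambda_{j_il_i}(x_i)=0. \tag{18}$$

Take $x_3=x_1+x_2$ and the records $(j,j,l)$ and $(l,l,j)$. Then (18) shows that $\Lambda_{jl}$ is additive, and hence linear. Fixing $l$ gives (10), with $\Lambda_{jl}(t)=(c_j-c_l)t$. Lemma 12 now yields conditions 1 and 3, and $c_j-c_0=jL/\alpha$.

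Finally, apply (18) with $x_1=\zeta_1-\zeta_0$, $x_2=\zeta_0-\zeta_j$ and the records $(j,1,0)$ and $(0,0,0)$. This gives $\zeta_j-\zeta_0=j(\zeta_1-\zeta_0)$. If $\zeta_1=\zeta_0$, then (18) would force $\Lambda_{10}=0$, which is false. This proves condition 2. ∎
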